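# The Vertex Complexity of Approximation Sets for Linear-Parametric Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximation set for a linear-multi-parametric optimization problem provides a near-optimal solution for each parameter vector. Nemesch, Ruzika, Thielen, and Wittmann compute such sets with an adaptive algorithm that calls an oracle at the vertices of the lower envelope of the solutions found so far. The exponents in their running time bound grow at least quadratically with the number $p$ of parameters, while the number of oracle calls of a grid algorithm has exponents linear in $p$. We show that quadratic growth is unavoidable for their approach.

Fix $p\ge3$ and consider minimization problems with non-negative objective values, $\rho$-bit coefficients, and a parameter polytope with at most $m$ facets. For $\varepsilon\le 1/2$ and $\rho$ at least a large constant times $\log(m/\varepsilon)$, we construct instances in which the lower envelope of *every* $(1+\varepsilon)$-approximation set has
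$$\Omega\Big(\big(m^{\lfloor p/2\rfloor}(\rho/\sqrt\varepsilon)^{p-1}\big)^{\lceil p/2\rceil}\Big)$$
vertices. This bound is tight for every fixed $\varepsilon$, and a second upper bound shows that the exponent of $1/\varepsilon$ is best possible as well. For an exact oracle, we also determine the leading terms of all three exponents in the worst-case number of oracle calls of the adaptive algorithm.

## 1 Introduction

The costs in an optimization model often depend on quantities that become known only later. Parametric optimization prepares for this by computing in advance a list of solutions that serves all possible values of these quantities. We use the framework of Nemesch et al. [11].

**Definition 1.** An instance $\Pi=(\Lambda,X,f)$ of a *linear-$p$-parametric minimization problem* consists of a parameter set $\Lambda=\{\lambda\in\mathbb R^p:Q\lambda\ge d\}$, a set $X$ of solutions, and a map $f\colon X\to\mathbb R^{p+1}$. We write
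$$F_\lambda(x)=\sum_{i=1}^p\lambda_if_i(x)+f_{p+1}(x),\qquad F^*(\lambda)=\min_{x\in X}F_\lambda(x).$$
A set $S\subseteq X$ is a *$(1+\varepsilon)$-approximation set* if $\min_{x\in S}F_\lambda(x)\le(1+\varepsilon)F^*(\lambda)$ for all $\lambda\in\Lambda$. On input $\lambda$, an *$\alpha$-approximation oracle* returns some $x$ with $F_\lambda(x)\le\alpha F^*(\lambda)$. It is *exact* if $\alpha=1$.

The lower envelope of a finite set $S\subseteq X$ is described by the polyhedron
$$\mathcal A(S)=\{(\lambda,z)\in\Lambda\times\mathbb R: z\le F_\lambda(x)\text{ for all }x\in S\}.$$
We call its number of vertices, $\nu(S)$, the *vertex complexity* of $S$.

By *the adaptive algorithm* we mean Algorithm 1 of [11]. It starts with a set $S$ consisting of one oracle answer. It then repeatedly picks a vertex $(\lambda,z)$ of $\mathcal A(S)$ for which $\lambda$ has not been queried, obtains a solution $x$ from the oracle, and adds $x$ to $S$ if $(1+\varepsilon)F_\lambda(x)<z$. When no such vertex remains, $S$ is a $(1+\varepsilon)\alpha$-approximation set. The algorithm thus makes at least $\nu(S)$ oracle calls, where $S$ is the final set.

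Earlier general methods are based on multiplicative grids, following Papadimitriou and Yannakakis [13]; see Diakonikolas and Yannakakis [5] and Helfrich et al. [8]. Adaptive methods for one parameter are analyzed in [2, 4]. For several parameters, the Benson-type algorithms in [9, 11, 12] rely on vertex or facet enumeration, although the one in [9] rounds its queries to a grid. The good experimental performance of adaptive methods [9] is a main motivation for [11].

The analysis in [11] bounds $|S|$ and then applies the upper bound theorem for polytopes, which multiplies all exponents by about $p/2$. There is reason to suspect that this step is wasteful. For the Hausdorff approximation of convex bodies, the upper bound theorem also gives a quadratic exponent, but Arya et al. [1] show that a linear exponent suffices for the total number of faces. Similarly, Erickson [7] improves on the upper bound theorem for three-dimensional Delaunay triangulations of point sets with small spread. However, the construction in [1] places its vertices freely, whereas an approximation set must consist of feasible solutions. We are not aware of an earlier lower bound on $\nu(S)$ with a quadratic exponent that holds for all approximation sets of an instance.

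## 2 Our Contribution

All results concern minimization with a fixed number $p\ge3$ of parameters and non-negative objective values. The parameter set is a polytope with at most $m$ facets, and all coefficients have at most $\rho$ bits (Assumption 1).

Our main result is the lower bound in Section 4. For $\varepsilon\le1/2$ and $\rho$ at least a large constant times $\log(m/\varepsilon)$, there are instances in which every $(1+\varepsilon)$-approximation set satisfies
$$\nu(S)=\Omega\Big(\big(m^{\lfloor p/2\rfloor}\rho^{p-1}\varepsilon^{-(p-1)/2}\big)^{\lceil p/2\rceil}\Big).\tag{1}$$
No rule for selecting vertices or discarding solutions can avoid this. The bound applies to the oracle calls of the adaptive algorithm and to the running time of any algorithm that lists the vertices of $\mathcal A(S)$.

In contrast, a grid needs only $O(m^{\lfloor p/2\rfloor}(\rho/\varepsilon)^p)$ calls (see the appendix). The adaptive algorithm therefore has larger worst-case exponents than the grid in $m$ and $\rho$ for all $p\ge3$, and also in $1/\varepsilon$ for all $p\ge5$.

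Section 5 shows that none of the three exponents in (1) can be increased. For each fixed $\varepsilon>0$ and $\rho$ at least a large constant times $\log m$, the smallest vertex complexity of an approximation set is, in the worst case,
$$\Theta\Big(\big(m^{\lfloor p/2\rfloor}\rho^{p-1}\big)^{\lceil p/2\rceil}\Big).$$
With an exact oracle, the adaptive algorithm itself produces sets that attain the exponents of $m$ and $1/\varepsilon$ in (1), with a larger exponent of $\rho$ and additional factors of $\log(1/\varepsilon)$. Table 1 summarizes the consequences for oracle calls.

| Bound | $m$ | $\rho$ | $1/\varepsilon$ |
|---|---|---|---|
| Adaptive algorithm, upper bound from [11, Theorems 4 and 5] | $p^3/8$ | $p^2/2$ | $p^2/2$ |
| **Adaptive algorithm, upper bound (Theorem 8)** | $p^2/4$ | $p^2/2$ | $p^2/4$ |
| **Adaptive algorithm, lower bound (Corollary 4)** | $p^2/4$ | $p^2/2$ | $p^2/4$ |
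| Grid, upper bound (Proposition 12) | $p/2$ | $p$ | $p$ |

*Table 1: Leading terms of the exponents in the worst-case number of calls to an exact oracle.*

## 3 Preliminaries

Throughout, $n=p+1$ and $k=\lceil p/2\rceil=\lfloor n/2\rfloor$. Unspecified constants, including those in $O$ and $\Omega$, depend only on $p$. We write $\log$ for the binary logarithm, $e_i$ for a unit vector, and $\mathbf 1$ for the all-ones vector. Inequalities and maxima of vectors are taken componentwise.

### 3.1 Assumptions

**Assumption 1.**

- (a) The number $p\ge3$ is fixed, and $\Lambda$ is a $p$-dimensional polytope given by at most $m$ irredundant inequalities.
- (b) The set $X$ is finite and non-empty, and distinct solutions have distinct images.
- (c) $F_\lambda(x)\ge0$ for all $\lambda\in\Lambda$ and $x\in X$.
- (d) Every entry of $Q$, $d$, and $f(x)$, for $x\in X$, is a rational number of encoding length at most $\rho$.

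An instance from [11] with a bounded parameter set and $p\ge3$ takes this form when $X$ is restricted to solutions of polynomial encoding length, one for each image. The encoding length of the values $F_v(x)$ at vertices $v$ of $\Lambda$, which is the quantity used in [11], is $O(\rho)$. For $p\le2$, we have $\nu(S)=O(|S|+m)$, so the question studied here does not arise.

### 3.2 Polyhedral Tools

The *region* of $x\in S$ is the polytope
$$\Lambda_S(x)=\{\lambda\in\Lambda:F_\lambda(x)\le F_\lambda(x')\text{ for all }x'\in S\}.$$
Two distinct solutions *touch* if their regions intersect. They *touch in $P$* if the regions have a common point in $P$.

We need two known facts. The first comes from the bottom-vertex triangulation; see Clarkson [3].

**Lemma 1.** *The polytope $\Lambda$ is the union of $O(m^{\lfloor p/2\rfloor})$ simplices of dimension $p$ that have disjoint interiors and whose vertices are vertices of $\Lambda$.*

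For a simple polytope, this triangulation has at most $p!$ times as many simplices as there are vertices, so the upper bound theorem applies. The general case follows by relaxing the right-hand sides generically and passing to the limit.

The second fact is Seidel's argument [14]. Call a set of defining inequalities of a polytope *tight* if all of them hold with equality at one point of the polytope.

**Lemma 2.** *A polytope in $\mathbb R^r$, $r\ge2$, has at most twice as many vertices as it has tight sets of size $\lfloor r/2\rfloor$.*

*Proof.* Relax the right-hand sides by small generic amounts. The polytope becomes simple, its number of vertices does not decrease, and by compactness no new tight set arises.

Orient the edges by a generic linear function. At each vertex, some $\lceil r/2\rceil$ edges all point upwards or all point downwards. The vertex is then the lowest or highest vertex of the face spanned by these edges. This face is determined by a tight set of size $\lfloor r/2\rfloor$. ∎

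## 4 Instances with High Vertex Complexity

The following theorem covers large approximation factors as well. For $\varepsilon\le1/2$, it gives (1).

**Theorem 3.** *For each $p\ge3$, there is a constant $C_0$ with the following property. Let $m\ge p+1$, $\varepsilon>0$, and $\rho\ge C_0(\log m+|\log\varepsilon|)$. Then there is an instance satisfying Assumption 1 whose only $(1+\varepsilon)$-approximation set is $X$ and for which*
$$\nu(X)=\Omega\left(\left(m^{\lfloor p/2\rfloor}\Big(\frac{\rho}{\log(1+\sqrt\varepsilon)}\Big)^{p-1}\right)^{\lceil p/2\rceil}\right).$$
*For $m=p+1$, the instance is the weighted sum problem of $p+1$ non-negative objectives.*

Since the adaptive algorithm queries all vertices of its final polyhedron, we obtain the following.

**Corollary 4.** *Let $\alpha\ge1$ and $\varepsilon>0$, and take an instance from Theorem 3 for the factor $(1+\varepsilon)\alpha$. With any $\alpha$-approximation oracle and any order of the vertices, the adaptive algorithm makes at least $\nu(X)$ oracle calls on this instance.*

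The rest of this section proves Theorem 3. We first construct a large block of solutions, each of which is the only approximate solution for some parameter vector. We then place $k$ copies of this block in $\mathbb R^n$. Each copy has two large coordinates of its own, and its other coordinates are tiny.

Weight vectors with very unequal entries detect the tiny coordinates, so every solution remains necessary. Weight vectors with comparable entries see only $k$ independent convex chains. As in a product of polygons, each choice of one edge per chain then produces a vertex.

**Encoding lengths.** By rounding up, we may assume that $\varepsilon$ is an integer power of two. We use an integer $L$ that is at least a large constant times $\log m+|\log\varepsilon|$, and we put
$$N=L/\log(1+\sqrt\varepsilon).$$
A rational number or vector is *short* if its encoding length is $O(L)$. All data will be short, so we can finally take $L=\lfloor\rho/C_1\rfloor$ for a constant $C_1$.

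Three small numbers $\tau,\theta,\eta>0$ are chosen, in this order. Each requirement on one of them prescribes the sign of a rational function of bounded degree with short coefficients. By Cauchy's root bound, there is a constant $c$ such that each of these functions has constant sign on $(0,2^{-cL}]$. It therefore suffices to check that each requirement holds for all sufficiently small positive values. A single short value then satisfies all of them.

### 4.1 A Block of Necessary Solutions

For $b\in\mathbb R^{p-1}$, let $\pi(b)=b_1\cdots b_{p-1}$. The first lemma uses a geometric grid whose ratio is $1+\Theta(\sqrt\varepsilon)$ for small $\varepsilon$. This spacing is known from the approximation of concave functions of one variable [10].

**Lemma 5.** *There is a set $B\subseteq(0,1/p]^{p-1}$ of short vectors with $|B|\ge2$ and $|B|=\Omega(N^{p-1})$ such that all distinct $b,b'\in B$ satisfy*
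$$\sum_{i=1}^{p-1}\frac{b_i'}{b_i}+\frac{\pi(b)}{\pi(b')}>(1+\varepsilon)p.\tag{2}$$

*Proof.* Let $\gamma=(1+\sqrt{p\varepsilon})^{2p}$, $q_0=2^L$, and $q_{j+1}=\lceil\gamma q_j\rceil$. Since $(\gamma-1)2^L\ge1$, we have $q_{j+1}\le\gamma^2q_j$. Hence $q_j\le4^L$ for all $j\le L/(2\log\gamma)$. This gives $\Omega(N)$ indices $j$, and at least two. Let $B$ consist of all vectors whose entries are among the corresponding numbers $q_j/(p4^L)$.

The $p$ summands $r_1,\dots,r_p$ in (2) have product one, and one of them lies outside $(1/\gamma,\gamma)$. The largest is therefore at least $\gamma^{1/(p-1)}>(1+\sqrt{p\varepsilon})^2$. Using $\ln r\le2(\sqrt r-1)$, we obtain
$$\sum_ir_i-p=\sum_i(r_i-1-\ln r_i)\ge\sum_i(\sqrt{r_i}-1)^2>p\varepsilon.\qquad∎$$

To obtain the dependence on $m$, we place a copy of $B$ next to each of many facets of a cyclic polytope. The facets are chosen according to Gale's evenness condition [15].

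**Lemma 6.** *Let $p+1\le\ell\le m$. There are sets $G,A\subseteq\mathbb Q^p_{>0}$ of short vectors such that $|G|=2\ell$, $|A|\ge2$, $|A|=\Omega(\ell^{\lfloor p/2\rfloor}N^{p-1})$, and $A$ lies in the interior of $\operatorname{conv}(G)$. For each $a\in A$, there is an affine function $\psi_a$ with short coefficients such that*

- *(i) all entries of the gradient of $\psi_a$ are positive,*
- *(ii) $\psi_a\ge0$ on $G$, and*
- *(iii) $\psi_a(a)=p$ and $\psi_a(a')>(1+\varepsilon)p$ for all $a'\in A\setminus\{a\}$.*

*Proof.* Consider the sets $I=\{t_1,\dots,t_p\}\subseteq\{1,\dots,\ell\}$ that consist of $\lfloor p/2\rfloor$ pairs $\{2j,2j+1\}$ and, if $p$ is odd, the element $1$. There are $\Omega(\ell^{\lfloor p/2\rfloor})$ such sets. The polynomial
$$\chi_I(t)=\prod_{i=1}^p(t-t_i)=t^p+\sum_{i=0}^{p-1}c_it^i$$
vanishes on $I$ and is at least $1$ on $\{1,\dots,\ell\}\setminus I$. Its coefficients satisfy $|c_i|<M:=(\ell+1)^p$. Define
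$$g(t)=\Big(t,\dots,t^{p-1},\;t^p+M\sum_{i=1}^{p-1}(\ell^p-t^i)\Big),\qquad G=\{g(t),\,g(t)+e_p:t=1,\dots,\ell\}.$$
The affine function
$$h_I(v)=v_p+\sum_{i=1}^{p-1}(c_i+M)v_i+c_0-(p-1)M\ell^p$$
has a positive gradient and satisfies $h_I(g(t)+se_p)=\chi_I(t)+s$. By Lagrange interpolation, there are also affine functions $\beta_{I,i}$ of $v_1,\dots,v_{p-1}$ with $\beta_{I,i}(g(t_i))=1$ and $\beta_{I,i}(g(t_j))=0$ for $j\ne i$.

For $b\in B$, put $b_p=1-\sum_{i<p}b_i>0$. For each pair $(I,b)$, define a point of $A$ and its function by
$$a(I,b)=\sum_{i=1}^pb_ig(t_i)+\frac{\tau}{\pi(b)}e_p,\qquad \psi_{I,b}=\sum_{i=1}^{p-1}\frac{\beta_{I,i}}{b_i}+\frac{\pi(b)}{\tau}h_I.$$
For small $\tau$, the point $a(I,b)$ lies in the interior of the prism $\operatorname{conv}(g(I))+[0,1]e_p\subseteq\operatorname{conv}(G)$. Property (i) holds because the gradient of the last term dominates.

The value of $\psi_{I,b}$ at $a(I,b')$ is the left-hand side of (2), which equals $p$ if $b'=b$. Its value at $g(t)$ is non-negative for $t\in I$.

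At all other points of $G$, we have $h_I\ge1$. At a point $a(I',b')$ with $I'\ne I$, we have $h_I\ge\min_{i\le p}b'_i>0$. In both cases, the values of the $\beta_{I,i}$ do not depend on $\tau$, so the value of $\psi_{I,b}$ tends to infinity as $\tau\to0$. This proves (ii) and (iii), and it shows that the points $a(I,b)$ are distinct. ∎

### 4.2 Combining the Blocks

*Proof of Theorem 3.* First assume $m>2k(p+1)$, and apply Lemma 6 with $\ell=\lfloor(m-1)/(2k)\rfloor$. Write $\psi_a(v)=(w^a)^{\mathsf T}(1,v)$. All entries of $w^a\in\mathbb Q^n$ are positive, except possibly the first.

*Step 1: Forming a convex chain.* For $a\in A$, let
$$s(a)=\sum_{i=1}^p\theta^{i-1}a_i,\qquad \hat a=\Big(1+\frac{\theta}{s(a)},\,s(a),\,a_2,\dots,a_p\Big).$$
Put $\hat A=\{\hat a:a\in A\}$ and $\hat G=\{1\}\times G$. As $\theta\to0$, the vector $\hat a$ tends to $(1,a)$, which is an interior point of $\operatorname{cone}(\hat G)$. Thus, for small $\theta$, we have $\hat A\subseteq\operatorname{cone}(\hat G)$ and
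$$(w^a)^{\mathsf T}\hat a'>(1+\varepsilon)(w^a)^{\mathsf T}\hat a>0\qquad\text{for all }a'\ne a.\tag{3}$$
Moreover, $s(a)-s(a')$ is a non-zero polynomial in $\theta$ for $a\ne a'$, so $s$ is injective for small $\theta$. The first two coordinates of the vectors in $\hat A$ are then distinct points on a strictly convex, decreasing curve in $\mathbb R^2_{>0}$.

*Step 2: The instance.* For $j=1,\dots,k$, define a linear map $E_j\colon\mathbb R^n\to\mathbb R^n$ as follows. It moves the first two coordinates to positions $2j-1$ and $2j$. It multiplies the other coordinates by $\eta$ and writes them, in order, into the remaining positions. Let
$$X=\bigcup_{j=1}^kE_j\hat A,\qquad Z=\bigcup_{j=1}^kE_j\hat G,$$
and add $e_n$ to both sets if $n$ is odd. The vectors in $Z$ are non-negative and span $\mathbb R^n$. Hence the cone
$$W=\{w\in\mathbb R^n:w^{\mathsf T}v\ge0\text{ for all }v\in Z\}$$
is pointed and contains $\mathbb R^n_{\ge0}$.

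We pass to a bounded section of $W$ as in [11, Section 5.1]. Let $u$ be the sum of $n$ linearly independent vectors from $Z$, scaled so that $u_n=1$. Then $u^{\mathsf T}w>0$ on $W\setminus\{0\}$. Define
$$w(\lambda)=\Big(\lambda,\,1-\sum_{i=1}^pu_i\lambda_i\Big),\qquad\Lambda=\{\lambda:w(\lambda)\in W\},\qquad F_\lambda(x)=w(\lambda)^{\mathsf T}x.$$
The set $\Lambda$ is a $p$-dimensional polytope with at most $2k\ell+1\le m$ facets. All values are non-negative because $X\subseteq\operatorname{cone}(Z)$. Every non-zero $w\in W$ is a positive multiple of $w(\lambda)$ for some $\lambda\in\Lambda$, so we may argue with weight vectors from $W$.

*Step 3: Every solution is necessary.* Let $x=E_j\hat a$ and $w=E_j^{-\mathsf T}w^a$. Then $w^{\mathsf T}E_jv=(w^a)^{\mathsf T}v$ for all $v$. Hence $w$ is non-negative on $E_j\hat G$, and by (3) no other solution in $E_j\hat A$ is within a factor $1+\varepsilon$ of $x$.

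The entries of $w$ in positions $2j-1$ and $2j$ do not depend on $\eta$. All its other entries are positive multiples of $1/\eta$. Now take $v\in X\cup Z$ outside the $j$-th block. This vector is non-negative, its entries in positions $2j-1$ and $2j$ tend to zero with $\eta$, and one of its other entries is positive and independent of $\eta$. Therefore $w^{\mathsf T}v\to\infty$ as $\eta\to0$, while $w^{\mathsf T}x$ stays fixed.

For small $\eta$, it follows that $w\in W$ and that $x$ is the only $(1+\varepsilon)$-approximate solution for $w$. If $n$ is odd, $e_n$ is the only solution of value zero for the weight vector $\mathbf 1-e_n$. Thus $X$ is the only $(1+\varepsilon)$-approximation set.

*Step 4: Counting vertices.* Sort $A$ by $s$, and choose a pair of consecutive elements in each of the $k$ blocks. By Step 1, the pair chosen in block $j$ determines a unique $\omega^j\in\mathbb Q^2_{>0}$ such that $\omega^j_1\hat a_1+\omega^j_2\hat a_2$ equals $1$ on the pair and exceeds $1$ on the rest of $A$.

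Consider the $n$ equations $w^{\mathsf T}x=1$, where $x$ ranges over the $2k$ chosen solutions and, if $n$ is odd, $e_n$. For $\eta=0$, this system is block diagonal and regular. Its solution is $(\omega^1,\dots,\omega^k)$, followed by an entry $1$ if $n$ is odd. By continuity, for small $\eta$ the system has a unique solution $w^*$, this solution is positive, and $(w^*)^{\mathsf T}x>1$ for all other $x\in X$.

The corresponding $n$ equations $z=F_\lambda(x)$ are equivalent to $w(\lambda)=zw^*$. Since $u^{\mathsf T}w(\lambda)=1$, they determine a single point $(\lambda,z)$. This point lies in $\mathcal A(X)$ and is therefore a vertex. Different choices give vertices with different sets of optimal solutions. Consequently,
$$\nu(X)\ge(|A|-1)^k=\Omega\big((m^{\lfloor p/2\rfloor}N^{p-1})^k\big).$$

It remains to treat $m\le2k(p+1)$, where $m$ is bounded by a constant. Here we take
$$A=\{(b,1/\pi(b)):b\in B\},\qquad\psi_a(v)=\sum_{i=1}^pv_i/a_i.$$
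By Lemma 5, properties (i) and (iii) of Lemma 6 hold. We define $X$ as before, but use $Z=\{e_1,\dots,e_n\}$ and $u=\mathbf 1$, so that $W=\mathbb R^n_{\ge0}$. The set $G$ was needed only to ensure that $X\subseteq\operatorname{cone}(Z)$ and that the weight vectors of Step 3 belong to $W$. Both statements now hold because all these vectors are non-negative. The rest of the proof is unchanged. ∎

**Remark 1.** A solution is specified by a triple $(j,I,b)$ of $O(\rho)$ bits, and its image is computable in polynomial time. With the implicit encoding allowed in [11], the instances have size $O(m\rho)$. The lower bound thus has a quadratic exponent in the instance size as well.

**Remark 2.** The instances satisfy $\nu(X)=\Omega((|X|+m)^{\lceil p/2\rceil})$. For odd $p$, the exponent $\lfloor p/2\rfloor$ that [11] uses for the vertices of a single polyhedron $\mathcal A(S)\subseteq\mathbb R^{p+1}$ must therefore be replaced by $\lceil p/2\rceil$. This does not affect the polynomial running time, nor the bound on oracle calls quoted in Table 1.

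## 5 Optimality of the Exponents

We prove two upper bounds. The first matches Theorem 3 in $m$ and $\rho$, and it extends to larger $\varepsilon$ by using $\varepsilon=1/2$.

**Theorem 7.** *Let $0<\varepsilon\le1/2$. Every instance satisfying Assumption 1 has a $(1+\varepsilon)$-approximation set $S$ with*
$$\nu(S)=O\Big(\big(m^{\lfloor p/2\rfloor}\rho^{p-1}\varepsilon^{-p}\big)^{\lceil p/2\rceil}\Big).$$

The second matches the exponents of $m$ and $1/\varepsilon$, since $\log(1/\varepsilon)=O(\rho)$ in the range of Theorem 3.

**Theorem 8.** *Let $0<\varepsilon\le1/2$ and $\Delta=m^{\lfloor p/2\rfloor}\rho^p\varepsilon^{-(p-1)/2}\log(1/\varepsilon)$. Run the adaptive algorithm with an exact oracle, in any vertex order, on an instance satisfying Assumption 1. Then $\nu(S)=O(\Delta^{\lceil p/2\rceil})$ throughout the run, and the number of oracle calls is $O(\varepsilon^{-1/2}\Delta^{\lfloor p/2\rfloor+1})$.*

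Both proofs divide the parameter set into pieces and count touching pairs in each piece. The next lemma turns these counts into a bound on $\nu(S)$.

**Lemma 9.** *Consider at most $T$ polytopes $P\subseteq\Lambda$ of dimension $p$ with disjoint interiors. Let $S=S_0\cup\bigcup_PS_P$, where the region of every $x\in S_P$ meets $P$. Suppose that $m+|S_0|=O(TD)$ and that, for every $P$,*

- *(a) $O(D)$ solutions in $S_P$ have a region that meets the boundary of $P$,*
- *(b) each solution in $S$ touches $O(D)$ solutions from $S_P$ in $P$, and*
- *(c) $O(D^2)$ pairs of solutions from $S_P$ touch in $P$.*

*Then each solution touches $O(TD)$ others, and $\nu(S)=O((TD)^k)$.*

*Proof.* Call $x$ *inner* if, for some $P$, it belongs to $S_P$ and its region lies in the interior of $P$. Call it *outer* otherwise. Regions are convex, so (a) shows that there are $O(TD)$ outer solutions. Together with (b), this implies that each solution touches $O(TD)$ others.

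Apply Lemma 2 to $\mathcal A(S)\cap\{z\ge-1\}$, whose vertices include those of $\mathcal A(S)$. Regard the at most $m+1$ inequalities that do not come from solutions as outer. There are $O((TD)^k)$ sets of $k$ outer inequalities.

A tight set that contains an inner solution consists of pairwise touching solutions. If it also contains an outer solution, we choose that one first and obtain $O(TD)\cdot O((TD)^{k-1})$ possibilities. Otherwise, all its members are inner for the same $P$. Since $k\ge2$, we can first choose a pair by (c) and obtain $O(TD^2)\cdot O((TD)^{k-2})$ possibilities. ∎

To verify (c), we adapt a summation of Erickson [7, Section 2.2]. It combines a bound on the number of neighbors within distance $r$ with a bound on the number of points that have a neighbor at distance at least $r$.

### 5.1 The Exponents of $m$ and $\rho$

We use two elementary facts about a $j$-dimensional integer box with at most $r$ values per coordinate. They follow by counting axis-parallel and diagonal lines, respectively.

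- (F1) An antichain in the box has at most $r^{j-1}$ points.
- (F2) Let $K$ be a positive integer. A subset in which no two points differ by $s\mathbf 1$ with $s\ge K$ has at most $Kjr^{j-1}$ points.

*Proof of Theorem 7.* The pieces are the simplices from Lemma 1, so we can take $T=\Theta(m^{\lfloor p/2\rfloor})$. Fix a simplex $P$ with vertices $v^1,\dots,v^n$, and let $y_i(x)=F_{v^i}(x)$. These values lie in $\{0\}\cup[2^{-c\rho},2^{c\rho}]$ for a constant $c$.

As in [13], we assign levels. Put $a_i(x)=0$ if $y_i(x)=0$, and otherwise
$$a_i(x)=1+\lfloor\log_{1+\varepsilon}(2^{c\rho}y_i(x))\rfloor.$$
Then $a(x)\in\{0,\dots,R-1\}^n$ with $R=O(\rho/\varepsilon)$.

Among the solutions that are optimal somewhere in $P$, keep one for each minimal level vector, and call the resulting set $S_P$. Its level vectors form an antichain. For every solution $x$ that is optimal somewhere in $P$, some $x'\in S_P$ satisfies $y(x')\le(1+\varepsilon)y(x)$. Hence $S=\bigcup_PS_P$ is a $(1+\varepsilon)$-approximation set. The region of each member of $S_P$ meets $P$.

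Let $K=1+\lceil\log_{1+\varepsilon}2\rceil$. We verify Lemma 9 with $S_0=\emptyset$ and
$$D=KR^{p-1}=O(\rho^{p-1}\varepsilon^{-p}).$$
A strictly smaller level means a strictly smaller value. A level that is smaller by at least $K$ means less than half the value. Call $b\in\mathbb Z^n$ *deep* if $a(x'')\le b-K\mathbf 1$ for some $x''\in S_P$. We claim:
$$\text{if }x,x'\in S\text{ touch in }P,\text{ then }\max\{a(x),a(x')\}\text{ is not deep.}\tag{4}$$
Indeed, otherwise $y(x'')<\frac12(y(x)+y(x'))$ in every coordinate. Then, at each point of $P$, the solution $x''$ is strictly better than $x$ or $x'$.

*Condition (a).* Consider the solutions in $S_P$ whose regions meet the facet opposite to $v^i$, and delete the $i$-th coordinate of their level vectors. The resulting vectors are distinct by the antichain property. No two differ by a positive multiple of $\mathbf 1$, since one solution would then be strictly worse on the whole facet. By (F2), there are at most $pR^{p-1}$ of them.

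*Condition (b).* Fix $x^*\in S$, put $a^*=a(x^*)$, and let $r\ge1$. We show:
$$x^*\text{ touches in }P\text{ only }O(Kr^{p-1})\text{ solutions }x\in S_P\text{ with }\|a(x)-a^*\|_\infty\le r.\tag{5}$$
Taking $r=R$ then gives (b).

Let $a$ be the level vector of such a solution. First suppose that $|a_i-a_i^*|<K$ for some $i$. There are $O(K)$ choices for $i$ and $a_i$, and by (F1) there are $O(r^{p-1})$ choices for the other coordinates.

Otherwise, the coordinates split into $I=\{i:a_i\ge a_i^*+K\}$ and $J=\{i:a_i\le a_i^*-K\}$. Both sets are non-empty, since neither solution is strictly better than the other on all of $P$. Fix $I$ and $J$. If two such vectors $a,a'$ satisfied $a'_I=a_I-s\mathbf 1$ with $s\ge K$, then $a'\le\max\{a,a^*\}-K\mathbf 1$, contrary to (4).

By (F2), there are therefore $O(Kr^{|I|-1})$ choices for $a_I$. For each of them, (F1) leaves $O(r^{|J|-1})$ choices for $a_J$. Since $|I|+|J|=p+1$, this proves (5).

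*Condition (c).* Let $r\le R$ be a power of two, and consider the pairs from $S_P$ that touch in $P$ and whose level vectors have $\ell_\infty$-distance in $[r,2r)$. Name the two vectors $a,a'$ so that $a'_i\ge a_i+r$ for some $i$.

Let $\Sigma$ be the set of points of $\{0,\dots,R-1\}^n$ that are not deep and are greater than or equal to some level vector of $S_P$. By (F2), $|\Sigma|=O(KR^p)$. By (4), the $r$ points $a+se_i$ with $0\le s<r$ belong to $\Sigma$. For fixed $i$, these segments are disjoint for different $a$, again by the antichain property.

Thus there are $O(KR^p/r)$ choices for $a$. By (5), each has $O(Kr^{p-1})$ partners. Since $p\ge3$, the total number of pairs is
$$\sum_rO(K^2R^pr^{p-2})=O(K^2R^{2p-2})=O(D^2).$$
Lemma 9 completes the proof. ∎

### 5.2 The Exponent of $1/\varepsilon$

The following packing lemma is a form of Dudley's argument [6].

**Lemma 10.** *Let $0<\delta\le r$ and $1\le j\le p$. Consider pairs $(\mu_i,g_i)\in\mathbb R^j\times\mathbb R^j$ such that the $\mu_i$ lie in a ball of radius $r$, $\|g_i\|=O(1)$, and*
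$$(\mu_i-\mu_l)^{\mathsf T}(g_l-g_i)\ge\delta\qquad\text{for all }i\ne l.$$
*There are $O((r/\delta)^{j/2})$ pairs. If all $\mu_i$ lie on the boundary of one closed convex set, there are $O((r/\delta)^{(j-1)/2})$ pairs.*

*Proof.* After translating and scaling, the ball is the unit ball and $\delta$ is replaced by $\delta/r$. The points $z_i=\mu_i-g_i$ lie in a ball of constant radius. Since $\|a+b\|^2\ge4a^{\mathsf T}b$, their pairwise distances are at least $2\sqrt{\delta/r}$. This gives the first bound.

For the second, let $u_i$ be an outer unit normal of the convex set at $\mu_i$. Choose $t_i\ge0$ so that all points $z_i+t_iu_i$ lie on one sphere of constant radius. Because $(\mu_i-\mu_l)^{\mathsf T}(t_iu_i-t_lu_l)\ge0$, the same distance bound holds for these points. Packing on the sphere gives the claim. ∎

Now let $S$ be the set held by the adaptive algorithm at some time, with an exact oracle. For $x\in S$, let $\lambda_x$ be the query at which $x$ was added. Then $x$ is optimal at $\lambda_x$, and
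$$F_{\lambda_x}(x')>(1+\varepsilon)F^*(\lambda_x)\qquad\text{if }x'\text{ was added before }x.\tag{6}$$
Except for the initial query, each $\lambda_x$ is the projection of a vertex and has encoding length $O(\rho)$.

**Boxes.** Take a $j$-dimensional face of a simplex from Lemma 1, with barycentric coordinates $w_0,\dots,w_j$. Its *boxes* are the sets given by
$$2^{s_i}w_0\le w_i\le2^{s_i+1}w_0\quad(i=1,\dots,j),\qquad s\in\mathbb Z^j.$$
The non-initial queries in the relative interior of the face lie in $O(\rho^j)$ boxes. Assign each non-initial solution to one such box that contains its query, and let $S_P$ be the set assigned to the box $P$. If $j=0$, then $|S_P|\le1$ by (6).

For $j\ge1$, we use the coordinates $\mu_i=2^{-s_i}w_i/w_0$, which identify $P$ with $[1,2]^j$. The function $\Phi_x(\mu)=F_\lambda(x)/w_0$ is affine in $\mu$ and has non-negative coefficients.

If $\min_{x\in X}\Phi_x(\mathbf 1)=0$, then $\Phi_x$ vanishes identically for all $x\in S_P$, and (6) again gives $|S_P|\le1$. All bounds below are trivial for such boxes. In every other box, we scale so that this minimum is $1$. The optimal value then lies in $[1,2]$ throughout the box. Hence the gradient $g_x$ of $\Phi_x$ lies in $[0,2]^j$ for each $x\in S_P$.

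In these coordinates, let $C_x$ be the part of the region of $x\in S$ that lies in $P$. For $x\in S_P$, let $\mu_x$ be its query, and call $M_x=\frac12(\mu_x+C_x)\subseteq C_x$ its *core*. If $x'\in S_P$ was added before $x$, then $\Phi_{x'}-\Phi_x$ is at least $\varepsilon/2$ on $M_x$ by (6), and it is at most $0$ on $M_{x'}$. Subtracting gives an inequality that is symmetric in $x$ and $x'$:
$$(\mu-\mu')^{\mathsf T}(g_{x'}-g_x)\ge\varepsilon/2\qquad\text{for all }\mu\in M_x,\ \mu'\in M_{x'}.\tag{7}$$
In particular, Lemma 10 yields
$$|S_P|=O(\varepsilon^{-j/2}).\tag{8}$$

**Lemma 11.** *Let $P$ be a $p$-dimensional box, $C\subseteq\mathbb R^p$ a closed convex set, and $U$ a ball of radius $r$ with $\varepsilon\le r=O(1)$. The number of $x\in S_P$ with $\mu_x\in U\setminus\operatorname{int}C$ and $C_x\cap C\cap U\ne\emptyset$ is*
$$O\big((r/\varepsilon)^{(p-1)/2}\log(1/\varepsilon)\big).$$

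*Proof.* Let $s_0=\varepsilon/(16\sqrt p)$. First consider the solutions with $\operatorname{dist}(\mu_x,C)\le s_0$. Replace each $\mu_x$ by its nearest point in $C$, which lies on the boundary of $C$. Inequality (7) remains valid with $\varepsilon/4$, so Lemma 10 bounds their number by $O((r/\varepsilon)^{(p-1)/2})$.

Divide the other solutions into $O(\log(1/\varepsilon))$ groups according to $s<\operatorname{dist}(\mu_x,C)\le2s$, where $s=2^is_0$. Choose $q_x\in C_x\cap C\cap U$. By convexity, the midpoint of $\mu_x$ and $q_x$ has distance at most $s$ from $C$. Hence the segment from this midpoint to $\mu_x$ contains a point at distance exactly $s$.

This point lies in $M_x\cap U$ and on the boundary of the convex set $\{\mu:\operatorname{dist}(\mu,C)\le s\}$. By (7) and Lemma 10, each group has $O((r/\varepsilon)^{(p-1)/2})$ members. ∎

*Proof of Theorem 8.* We apply Lemma 9 to the $p$-dimensional boxes, with
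$$T=\Theta(m^{\lfloor p/2\rfloor}\rho^p),\qquad D=\varepsilon^{-(p-1)/2}\log(1/\varepsilon).$$
Then $TD=\Theta(\Delta)$. Let $S_0$ consist of the initial solution and the solutions assigned to lower-dimensional boxes. By (8), $|S_0|=O(TD)$.

*Condition (a).* Apply Lemma 11 with a ball containing $[1,2]^p$ and with each of the $2p$ halfspaces $\{\mu_i\le1\}$ and $\{\mu_i\ge2\}$.

*Condition (b).* For $x'\in S$, apply Lemma 11 with the same ball and $C=C_{x'}$. We have to check that $\mu_x\notin\operatorname{int}C_{x'}$ for $x\ne x'$. The affine function $\Phi_x-\Phi_{x'}$ is non-negative on $C_{x'}$ and non-positive at $\mu_x$. If $\mu_x$ were an interior point, this function would vanish identically, contrary to $f(x)\ne f(x')$.

*Condition (c).* Charge each pair to a member $x$ for which $C_x$ has the larger diameter. Say that $x$ has *scale* $r$ if $r$ is the smallest number $2^i\varepsilon$, $i\ge0$, with $\operatorname{diam}C_x\le r$. There are $O(\log(1/\varepsilon))$ scales.

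If $x$ has scale $r$, then for each partner $x'$ charged to it, the set $C_{x'}$ lies within distance $2r$ of $\mu_x$. By Lemma 11 with $C=C_x$, the solution $x$ is charged $O((r/\varepsilon)^{(p-1)/2}\log(1/\varepsilon))$ times.

There are $O(\varepsilon^{-(p-1)/2}/r)$ solutions of scale $r$. For $r=\varepsilon$, this follows from (8). For larger $r$, their cores have diameter greater than $r/4$. Each core therefore meets one of $O(1/r)$ fixed axis-parallel hyperplanes with spacing $r/(4\sqrt p)$. By (7) and Lemma 10, a hyperplane meets $O(\varepsilon^{-(p-1)/2})$ cores.

Since $p\ge3$ and $r=O(1)$, the total number of pairs is
$$\sum_rO\big(\varepsilon^{-(p-1)}r^{(p-3)/2}\log(1/\varepsilon)\big)=O(D^2).$$
Lemma 9 now shows that $\nu(S)=O(\Delta^k)$ and that every solution touches $O(\Delta)$ others.

It remains to count oracle calls. A vertex that first appears when $x$ is added projects to a vertex of the polytope $\Lambda_S(x)\subseteq\mathbb R^p$. Only $O(\Delta)$ inequalities of this polytope hold with equality anywhere on it. By Lemma 2, it has $O(\Delta^{\lfloor p/2\rfloor})$ vertices. By (8), the algorithm adds $O(T\varepsilon^{-p/2})=O(\varepsilon^{-1/2}\Delta)$ solutions in total. Multiplying these two bounds proves the claim. ∎

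## 6 Conclusion

For parametric minimization with a fixed number $p\ge3$ of parameters and non-negative values, we have determined the best possible exponent of each of $m$, $\rho$, and $1/\varepsilon$ in the vertex complexity of approximation sets. All three are quadratic in $p$. For an exact oracle, the bound on oracle calls in [11] can be improved in $m$ and $1/\varepsilon$, but no choice of vertex order brings it down to that of a grid. An algorithm whose running time has exponents linear in $p$ must avoid listing the vertices of $\mathcal A(S)$.

Several questions remain. The exponents of $\rho$ and $1/\varepsilon$ are attained by different upper bounds, and we have not determined the joint dependence on these two quantities. The exponents for oracle calls are settled only up to $O(p)$, and Theorem 8 requires an exact oracle. Finally, our construction relies on very small objective values being desirable, so it does not carry over directly to maximization.

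## Appendix: Oracle Calls of a Grid

The bound used for comparison combines the grid of [8] with the triangulation suggested in [11, Remark 1]. We include a proof in our notation.

**Proposition 12.** *Under Assumption 1 and for $0<\varepsilon\le1$, a $(1+\varepsilon)\alpha$-approximation set can be obtained from $O(m^{\lfloor p/2\rfloor}(\rho/\varepsilon)^p)$ non-adaptive calls to an $\alpha$-approximation oracle.*

*Proof.* Let $P$ be a simplex from Lemma 1. For every $S\subseteq X$ and $x\in S$, the vertices of $\Lambda_S(x)\cap P$ have barycentric coordinates in $\{0\}\cup[2^{-c\rho},1]$, where $c$ is a constant.

Consider the vectors $\bar w\in\mathbb R^n$ whose largest entry is $1$ and whose entries are zero or powers of $1+\varepsilon$ in $[2^{-c\rho-1},1]$. There are $O((\rho/\varepsilon)^p)$ of them. In every simplex, query the points whose barycentric coordinates are proportional to these vectors, and let $S$ be the set of answers.

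Let $w$ be the barycentric coordinate vector of a vertex of $\Lambda_S(x)\cap P$, scaled to have largest entry $1$. Some grid vector satisfies $\bar w\le w\le(1+\varepsilon)\bar w$. All values at the vertices of $P$ are non-negative, so the answer for $\bar w$ is $(1+\varepsilon)\alpha$-approximate for $w$. The same then holds for $x$, which is the best member of $S$ at this point. Since $F^*$ is concave, $x$ is $(1+\varepsilon)\alpha$-approximate on all of $\Lambda_S(x)\cap P$. These polytopes cover $\Lambda$. ∎
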